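# Information-Based Subdata Selection for Second-Order Models: Variance Rates under Normal and Lognormal Covariates, and a Rate-Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Li, Song, and Yang (2024) extended information-based optimal subdata selection (IBOSS) to second-order regression. Their asymptotic theorem concerns only the diagonal of the information matrix, and so gives no upper bound on the variance of any individual coefficient. We determine the order of every variance, every eigenvalue, and the determinant for their algorithm. The number of covariates $p\ge2$ is fixed, and the subdata size $k$ is at least the number of parameters. The covariates are nondegenerate normal with $k=o(n)$, or nondegenerate lognormal with $k$ fixed. For normal covariates, all slope variances tend to zero if and only if $k\ge 2p(p+2)$. For lognormal covariates, the exponents of the variances are given by an assignment problem. In both cases the D-efficiency of the algorithm tends to zero. We then add one selection step that keeps the $O(np)$ selection cost. In the same two settings, the new algorithm is within a stochastically bounded factor of every subdata of equal size in the Loewner order. For lognormal covariates and balanced group sizes, its D-efficiency tends to one.

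**Keywords:** Assignment problem, D-efficiency, Extreme values, IBOSS, Second-order model

## 1 Introduction

When a dataset of size $n$ is too costly to analyze in full, one may fit the model to $k$ well-chosen observations. The IBOSS method of Wang, Yang, and Stufken (2019) keeps the extreme values of each covariate. Its main attraction is that the slope variances can vanish as $n$ grows while $k$ stays fixed. For the first-order model with normal or lognormal covariates, their Theorem 6 gives the rate for every slope.

He, Li, Song, and Yang (2024) adapted the method to models with quadratic and interaction terms by also keeping points near the middle of each range. The statistical guarantee for their algorithm is their Theorem 2, which bounds the diagonal entries of the information matrix. From the growth of the trace, they infer that some linear combination of the estimates has vanishing variance. They describe the D-, A-, and E-criteria as intractable, and examine the slope estimates by simulation. (Our theorem and equation numbers for that paper refer to its preprint of July 2022.)

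Other work has approached models of this kind through bounded approximate designs. Reuter and Schwabe (2023) treated polynomial regression in one covariate with a fixed sampling fraction. Glemser and Schwabe (2023) treated first-order models with elliptical covariates and commented on the quadratic case. Pronzato and Wang (2021) gave a sequential selection rule. Yang et al. (2026) gave an iterative method for general models, with computable efficiency bounds and a worst-case cost bound that is quadratic in $n$. To our knowledge, the variance rates of the algorithm of He et al. have remained unknown.

This paper makes three contributions.

1. For normal covariates, we find the exact order of every variance and eigenvalue, allowing $k$ to grow as $o(n)$. We also find the exact subdata size at which all slope variances begin to vanish (Theorem 1).
2. For lognormal covariates and fixed $k$, we find the order of every principal minor of the information matrix. The exponential factor is explicit, and the remaining factor is a power of $\log n$. Under a capacity condition that holds in the main simulation setting of He et al., the variances have no such power (Theorem 2).
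3. In the same settings, we find the best rates available to any subdata and attain all of them at once in $O(np)$ time (Theorem 3). The algorithm of He et al. does not attain them (Corollary 1).

Several ingredients come from earlier work. The use of concomitants of extremes follows Wang, Yang, and Stufken (2019), and the asymptotic independence of normal extremes is due to Sibuya (1960). The link between optimal assignments and matrices with exponentially scaled generic entries is familiar from max-plus algebra (Akian, Bapat, & Gaubert, 2004; Hook, 2016). Our entries satisfy algebraic relations, so cancellation has to be excluded separately. Applying IBOSS to product columns has been tried in simulations, for example by Chasiotis and Karlis (2023). What we add to that idea is a screening step that keeps the cost at $O(np)$, and a proof of optimality.

Section 2 analyzes the existing algorithm. Section 3 develops the new one along the three steps proposed by He et al. Section 4 discusses the scope of the results. All proofs are in the appendix.

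## 2 Asymptotic properties of IBOSS in second-order models

### 2.1 Model setup and information matrix

Fix $p\ge2$. Let $\mathcal A=\{\alpha\in\mathbb N_0^p:|\alpha|\le2\}$, where $|\alpha|=\sum_j\alpha_j$, and let $d=|\mathcal A|=(p+1)(p+2)/2$. We identify $\alpha$ with the monomial $x^\alpha$ and write $f(x)=(x^\alpha)_{\alpha\in\mathcal A}$. The model is

$$y_i=\beta^Tf(x_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

Given the covariates, the errors are uncorrelated, with mean zero and a common variance that we take to be one. For a subdata $\delta\subset\{1,\dots,n\}$ of size $k$, chosen from the covariates, put

$$M(\delta)=\sum_{i\in\delta}f(x_i)f(x_i)^T,\qquad V_\alpha(\delta)=[M(\delta)^{-1}]_{\alpha\alpha}.$$

Thus $V_\alpha$ is the conditional variance of the least-squares estimate of $\beta_\alpha$. The coefficients with $\alpha\ne0$ are called slopes. The D-efficiency of $\delta$ is

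$$\operatorname{eff}(\delta)=\Big\{\det M(\delta)\Big/\max_{|\delta'|=k}\det M(\delta')\Big\}^{1/d}.$$

Let $\Sigma=\Phi R\Phi$ be positive definite, where $\Phi=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ holds the standard deviations and $R=(\rho_{jl})$ is a correlation matrix. Let $z_1,\dots,z_n$ be i.i.d. $N(0,R)$. The covariates are *normal* if $x_i=\mu+\Phi z_i$, and *lognormal* if $x_i=\exp(\mu+\Phi z_i)$ coordinatewise. Throughout,

$$L=\sqrt{2\log(n/k)}.$$

We write $A_n\asymp_P B_n$ when both $A_n/B_n$ and $B_n/A_n$ are $O_P(1)$.

**Algorithm 1** (He et al., 2024). *Let $r=k/(2p)$ be an integer. Set $r_1=\lceil ra^*\rceil$ and $r_2=r-r_1$, where*

$$a^*=\frac{(p+3)\{2p^2+3p+7+(p-1)\sqrt{4p^2+12p+17}\}}{4(p+1)(p+2)^2}.$$

*For $j=1,\dots,p$, take three groups from the points not yet selected:*

1. *the lower group, consisting of the $r_1$ points with smallest $x_{ij}$;*
2. *the upper group, consisting of the $r_1$ points with largest $x_{ij}$;*
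3. *the middle group, consisting of the $2r_2$ points whose $x_{ij}$ is nearest to the full-data midrange $(\min_ix_{ij}+\max_ix_{ij})/2$.*

We call the lower and upper groups *tail groups*. By Lemma 1 in the appendix, the middle groups are nonempty exactly when $k\ge2p(p+2)$.

### 2.2 Normal covariates

**Theorem 1.** *Let the covariates be normal, and let the subdata be selected by Algorithm 1.*

*(i) Suppose $k\ge2p(p+2)$ and $k=o(n)$, with $k$ fixed or growing. Then*

$$V_\alpha\asymp_P\begin{cases}k^{-1}&\text{if }\alpha=0,\\ k^{-1}L^{-4}&\text{if }x^\alpha=x_j^2\text{ and }\rho_{jl}=0\text{ for all }l\neq j,\\ k^{-1}L^{-2}&\text{otherwise.}\end{cases}$$

*In the sense of $\asymp_P$, the matrix $M$ has $p$ eigenvalues of order $kL^4$, $p(p+1)/2$ of order $kL^2$, and one of order $k$.*

*(ii) Suppose $k$ is fixed and $d\le k<2p(p+2)$. Then $V_0\asymp_PL^4$. A slope has $V_\alpha\asymp_P1$ if $x^\alpha$ has a nonzero coefficient in $(x-\mu)^T\Sigma^{-1}(x-\mu)$, as every $x_j^2$ does. All other slopes have $V_\alpha\asymp_PL^{-2}$. The eigenvalues are as in (i), except that the smallest has order $L^{-4}$.*

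*The conclusions of (ii) also hold for first-order IBOSS ($r_1=r$, $r_2=0$) with any fixed $k\ge d$.*

Part (i) replaces one unspecified linear combination by all $d-1$ slopes. It also gives the orders of the three criteria left open by He et al.:

$$\det M\asymp_Pk^dL^{p(p+5)},\qquad \operatorname{tr}M^{-1}\asymp_Pk^{-1},\qquad\lambda_{\min}(M)\asymp_Pk.\tag{2.1}$$

The variances cannot be read from the diagonal of $M$. If $\rho_{jl}\ne0$, the diagonal entry for $x_jx_l$ has order $kL^4$, yet the variance has order $1/(kL^2)$.

Part (ii) shows why the middle groups are needed. All tail points lie near one ellipsoid, on which a quadratic form is confounded with the intercept. Centre runs are added to spherical designs for the same reason (Box & Hunter, 1957).

### 2.3 Lognormal covariates

Put $\omega_{j\alpha}=\sum_l\alpha_l\sigma_l\rho_{lj}$. For fixed $k$, the monomial $x^\alpha$ has order $e^{\omega_{j\alpha}L}$ on the upper group of variable $j$, and order $e^{-\omega_{j\alpha}L}$ on the lower group. The midrange is about half the maximum, so the middle group has the same orders as the upper group.

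This leads to an assignment problem with $2p$ bins. Bin $(j,+)$ has capacity $r_1+2r_2$, and bin $(j,-)$ has capacity $r_1$. A monomial $\alpha$ placed in bin $(j,\pm)$ earns $\pm\omega_{j\alpha}$. For $S\subset\mathcal A$, let $\Psi(S)$ be the largest total earned by placing all elements of $S$ within the capacities. Write

$$\Psi_q=\max_{|S|=q}\Psi(S),\qquad\kappa_\alpha=\max_j|\omega_{j\alpha}|.$$

Since $R$ is nonsingular, $\kappa_\alpha>0$ for every slope. Let $M_S$ be the principal submatrix of $M$ indexed by $S$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M$.

**Theorem 2.** *Let the covariates be lognormal, let $k\ge d$ be fixed, and let the subdata be selected by Algorithm 1.*

*(i) For each nonempty $S\subset\mathcal A$ there is an integer $\nu(S)\ge0$, not depending on $n$, such that*

$$\det M_S\asymp_PL^{-2\nu(S)}e^{2\Psi(S)L}.\tag{2.2}$$

*Consequently, for every $\alpha\in\mathcal A$ and $1\le q\le d$,*

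$$\log V_\alpha=-2\{\Psi(\mathcal A)-\Psi(\mathcal A\setminus\{\alpha\})\}L+O_P(\log L),$$

$$\log\lambda_q=2(\Psi_q-\Psi_{q-1})L+O_P(\log L).$$

*(ii) Suppose $k\ge2p(p+2)$. Suppose also that the interactions can be placed so that each earns its $\kappa_\alpha$ and no bin receives more than $r_1-1$ of them; this is automatic if $r_1>p(p-1)/2$. Then*

$$V_\alpha\asymp_P1/M_{\alpha\alpha}\asymp_Pe^{-2\kappa_\alpha L}\qquad\text{for every }\alpha\in\mathcal A.$$

The lognormal part of the theorem of He et al. corresponds to the case $|S|=1$ of (2.2). Their display (2.14) omits the exponential, which is present in their proof.

Their main simulation has $p=10$, $k=1000$, $\sigma_j=1$, and $\rho_{jl}=1/2$. Here $r_1=46>45$, so part (ii) applies. The variances of the main, interaction, and quadratic effects have orders $e^{-2L}$, $e^{-3L}$, and $e^{-4L}$, respectively.

Part (ii) can fail for small $k$. Take $p=2$, $\Sigma=I$, and $k=8$, so that each bin has capacity two. Then $\Psi=6$ both with and without $x_1x_2$. The interaction therefore has $\log V_\alpha=O_P(\log L)$, although $\kappa_\alpha=1$.

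## 3 A rate-optimal algorithm

### 3.1 Step 1: Characterization

Algorithm 1 is motivated by the D-optimal design on a cube. Large normal and lognormal samples fill regions of other shapes, as the proof of Theorem 3 makes precise.

For normal covariates, the points $z_i/L$ fill the ellipsoid

$$K=\{\zeta:\zeta^TR^{-1}\zeta\le1\};$$

see Davis, Mulrow, and Resnick (1988) for limit sets of this kind. Write $v_j=Re_j$, where $e_j$ is the $j$th unit vector. On this scale, Algorithm 1 reaches only the $2p+1$ points $0,\pm v_1,\dots,\pm v_p$, which are too few to determine a quadratic polynomial. One further point in each direction $v_j+v_l$ suffices, and these are the directions that maximize $\zeta_j\zeta_l$ on $K$.

For lognormal covariates, write $\|\alpha\|_\Sigma=(\alpha^T\Sigma\alpha)^{1/2}$ and rescale the monomials as

$$\phi_\alpha(x)=x^\alpha\exp(-\alpha^T\mu-\|\alpha\|_\Sigma L).\tag{3.1}$$

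For fixed $k$, the vectors $\phi(x_i)$ approach a union $\mathcal U$ of arcs, each parametrized by $t\in[0,1]$:

- for each $j$, a parabola on which $(\phi_{e_j},\phi_{2e_j})=(t,t^2)$;
- for each $j<l$, a segment on which $\phi_{e_j+e_l}=t$.

On every arc $\phi_0=1$ and the remaining coordinates vanish. Algorithm 1 misses the far ends of the segments. In both cases, then, the missing points are those with large products $x_jx_l$.

### 3.2 Step 2: Algorithm and its cost

**Algorithm 2.** *Choose positive integer sizes, summing to $k$, for the $3p+p(p-1)/2$ groups below.*

1. *For each $j$, select a lower, an upper, and a middle group as in Algorithm 1.*
2. *For each $j$, let $C_j$ consist of the $\lceil n/(2p)\rceil$ points with smallest $x_{ij}$ and the $\lceil n/(2p)\rceil$ points with largest $x_{ij}$.*
3. *For each $j<l$, select a product group, consisting of the unselected points of $C_j\cup C_l$ with largest $x_{ij}x_{il}$.*

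With linear-time selection, the first two steps cost $O(n)$ per variable, and the third costs $O(n/p)$ per pair. The total is $O(np)$, as for Algorithm 1. The algorithm does not use $\mu$, $\Sigma$, or the type of the distribution.

We call the sizes *balanced* if every upper, middle, and product group has $k/d$ points, and the lower groups together have $k/d$ points. This is possible when $k/d$ is an integer and $k/d\ge p$.

### 3.3 Step 3: Asymptotic properties of the algorithm

**Theorem 3.** *Suppose that the covariates are normal and $k=o(n)$, or that they are lognormal and $k$ is fixed. Let $\delta^*$ be selected by Algorithm 2, with every group of size at least $c_0k$ for a constant $c_0>0$.*

*(i) There is $\Lambda_n=O_P(1)$ such that, with probability tending to one,*

$$M(\delta)\preceq\Lambda_nM(\delta^*)\qquad\text{for all subdata }\delta\text{ of size }k.$$

*(ii) For every $\alpha\in\mathcal A$,*

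$$V_\alpha(\delta^*)\asymp_P\min_{|\delta|=k}V_\alpha(\delta)\asymp_P\begin{cases}k^{-1}L^{-2|\alpha|}&\text{(normal)},\\ e^{-2\|\alpha\|_\Sigma L}&\text{(lognormal)}.\end{cases}$$

*(iii) If the covariates are lognormal and the sizes are balanced, then $\operatorname{eff}(\delta^*)\to1$ in probability.*

By part (i), one subdata is rate-optimal for every Loewner-increasing, positively homogeneous criterion. These include the D-, A-, E-, and T-criteria.

For normal covariates, every interaction variance is smaller than in Theorem 1(i) by a factor of order $\log(n/k)$. In the lognormal simulation setting of Section 2.3, the interaction variances improve from $e^{-3L}$ to $e^{-2\sqrt3L}$.

**Corollary 1.** *Let $\delta$ be selected by Algorithm 1. Under the conditions of Theorem 1 or Theorem 2, $\operatorname{eff}(\delta)\to0$ in probability. More precisely:*

- *under Theorem 1(i), $\operatorname{eff}(\delta)\asymp_PL^{-p(p-1)/d}$;*
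- *under Theorem 1(ii), $\operatorname{eff}(\delta)\asymp_PL^{-\{p(p-1)+4\}/d}$;*
- *under Theorem 2, $\log\operatorname{eff}(\delta)=-2\Delta L/d+O_P(\log L)$, where $\Delta=\sum_\alpha\|\alpha\|_\Sigma-\Psi(\mathcal A)>0$.*

## 4 Discussion

The results separate the roles of the three kinds of points. With normal covariates and fixed $k$, tail points alone leave the variances of the quadratic effects bounded away from zero. Middle points make every slope variance vanish. Points with large products then make every rate optimal.

All statements are asymptotic, with $p$ fixed and the model correctly specified. Since $L$ grows slowly, they do not quantify the gain at a particular $n$. We have not treated lognormal covariates with growing $k$. For normal covariates, Theorem 3 gives optimal rates but makes no claim about optimal constants.

## References

Akian, M., Bapat, R., & Gaubert, S. (2004). Perturbation of eigenvalues of matrix pencils and optimal assignment problem. *arXiv:math/0402438*.

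Box, G. E. P., & Hunter, J. S. (1957). Multi-factor experimental designs for exploring response surfaces. *The Annals of Mathematical Statistics*, *28*, 195–241.

Chasiotis, V., & Karlis, D. (2023). On the selection of optimal subdata for big data regression based on leverage scores. *arXiv:2305.01597*.

Davis, R. A., Mulrow, E., & Resnick, S. I. (1988). Almost sure limit sets of random samples in $\mathbb R^d$. *Advances in Applied Probability*, *20*, 573–599.

Glemser, T., & Schwabe, R. (2023). D-optimal subsampling design for multiple linear regression on massive data. *arXiv:2307.02236*.

He, L., Li, W., Song, D., & Yang, M. (2024). A systematic view of information-based optimal subdata selection: Algorithm development, performance evaluation, and application in financial data. *Statistica Sinica*, *34*, 611–636.

Hook, J. (2016). Max-plus statistical leverage scores. *arXiv:1609.09519*.

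Kiefer, J., & Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics*, *12*, 363–366.

Pronzato, L., & Wang, H. (2021). Sequential online subsampling for thinning experimental designs. *arXiv:2004.00792*.

Reuter, T., & Schwabe, R. (2023). Optimal subsampling design for polynomial regression in one covariate. *arXiv:2301.03295*.

Sibuya, M. (1960). Bivariate extreme statistics, I. *Annals of the Institute of Statistical Mathematics*, *11*, 195–210.

Wang, H., Yang, M., & Stufken, J. (2019). Information-based optimal subdata selection for big data linear regression. *Journal of the American Statistical Association*, *114*, 393–405.

Yang, M., Zheng, W., Stufken, J., Chang, M.-C., Tian, T., & Wang, X. (2026). Nearly optimal subdata selection. *arXiv:2604.23930*.

## Appendix

The letters $c$ and $C$ denote positive constants that may change between appearances. "With high probability" means with probability tending to one.

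**Lemma 1.** *We have $p/(p+1)<a^*<(p+1)/(p+2)$. Hence $r_1>pr_2$, and $r_2\ge1$ if and only if $r\ge p+2$.*

*Proof.* Write $\sqrt{4p^2+12p+17}=2p+3+\vartheta$, so that $0<\vartheta<4/(2p+3)$. Substitution gives

$$a^*-\frac p{p+1}=\frac{3+(p-1)(p+3)\vartheta/4}{(p+1)(p+2)^2}.$$

The numerator lies in $(0,p+2)$, which proves the bounds. The other claims follow from $r_2=\lfloor r(1-a^*)\rfloor$. ∎

Define $b_n$ by $nP(z_{11}>b_n)=1$. For fixed $k$, the normal tail formula gives $b_n-L\to0$ and $nP(z_{11}>b_n+t/L)\to e^{-t}$.

Label the points selected by Algorithm 1 by their group and their rank within it. For a point $i$ in a group of variable $j=j(i)$, write

$$z_i=u_iv_j+Z_i,\qquad u_i=z_{ij}.$$

The *residual* $Z_i$ has $j$th coordinate zero. Before selection it is independent of $z_{ij}$ and has law $Q_j=N(0,R-v_jv_j^T)$, which has a density in the other $p-1$ coordinates.

Set $s_i=-1$ on lower groups and $s_i=1$ otherwise. For tail points, define $E_i$ by $u_i=s_i(b_n+E_i/L)$. Let $\mathrm{top}(j)$ be the first point of the upper group of variable $j$, and put $\gamma_j=(\log2)/\sigma_j$.

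**Lemma 2.** *Let $r_1\ge1$ and $r_2\ge0$ be fixed. For either covariate distribution, $(E,Z)$ converges in law. In the limit, $E$ has a density on $\mathbb R^{2pr_1}$, and the $Z_i$ have laws $Q_{j(i)}$ and are independent of each other and of $E$. A middle point of variable $j$ satisfies*

$$u_i=o_P(1)\quad\text{(normal)},\qquad u_i=u_{\mathrm{top}(j)}-\gamma_j+O_P(e^{-cL})\quad\text{(lognormal)}.$$

*Proof.* Let $N,N'$ be jointly normal and standard, with correlation at most $\rho\in[0,1)$. The tail bound for $N+N'$ gives

$$P(N>t,\ N'>t)\le\exp\{-t^2/(1+\rho)\},\qquad t>0.\tag{A.1}$$

*Tail windows.* Put $h=\log n$. Let $T_{j,s}=\{z:sz_j>\tau_n\}$, with $\tau_n$ chosen so that this window has probability $h/n$. Then $\tau_n=L+o(1)$. By (A.1), two different windows intersect in probability $O(n^{-1-c})$. With high probability, therefore, each window contains between $h/2$ and $2h$ points, and no point lies in two windows.

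Condition on these memberships. The points remain independent. A point lying only in $T_{j,s}$ has a law within $O(n^{-c})$, in total variation, of the law of $z$ given $T_{j,s}$. Under the latter law, the residual has law $Q_j$ and is independent of $z_j$. There are $O(h)$ such points. So, up to $o(1)$ in total variation, their residuals have the stated laws and are independent of each other and of all the coordinates used for ranking.

By (A.1) and the Poisson limit for multinomial counts, the $2p$ point processes $\{L(sz_{ij}-b_n)\}_{i\le n}$ converge jointly to independent Poisson processes with intensity $e^{-t}dt$. The $r_1$ largest points of each limiting process have a joint density.

*Middle windows.* The ranking coordinates above determine the midranges. On the $z$ scale, the $j$th midrange $m_j$ is $o_P(1)$ in the normal case. In the lognormal case, $m_j=\max_iz_{ij}-\gamma_j+O_P(e^{-cL})$.

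Let $T_{j,0}$ be the set on which $x_j$ lies in the interval that is centred at the midrange and has probability $h/n$. With high probability, this interval has the following length on the $z$ scale. In the normal case it is $O(h/n)$. In the lognormal case it is $O(e^{-cL})$, because the standard normal density is at least $e^{cL}/n$ within distance $\gamma_j/3$ of $m_j$.

In particular, $T_{j,0}$ is disjoint from $T_{j,\pm}$. Under the approximation above, each tail-window point of another variable falls in $T_{j,0}$ with conditional probability $O(e^{-cL})$, since the $j$th coordinate of its residual has a bounded density. As $he^{-cL}\to0$, with high probability none does.

Now condition on all points in the tail windows. The other points are i.i.d., conditioned to avoid those windows. The set $T_{j,0}$ meets any window of another variable in probability $O(n^{-1-c})$. In the lognormal case this follows from (A.1). In the normal case the probability is $O(h^2/n^2)$, because the conditional density of $z_j$ given $z_l$ is bounded.

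The counting and total variation arguments thus apply, conditionally, to the middle windows. With high probability, all windows contain disjoint sets of more than $k$ points. Each group then consists of the highest-ranked points of its own window, and the assertions follow. ∎

### Proof of Theorem 1

Let $\Omega=R^{-1}$ and $w=\Omega z$. We use the following basis $g$ of the polynomials of degree at most two:

$$g_0,\qquad g_j=w_j/L,\qquad g_{jj}=w_j^2/L^2,\qquad g_{jl}=g_{lj}=w_jw_l/L\quad(j<l).$$

Here $g_0=1$ in part (i), and $g_0=z^T\Omega z-b_n^2$ in part (ii). Put $G=k^{-1}\sum_{i\in\delta}g(x_i)g(x_i)^T$. We first show that

$$\text{all eigenvalues of }G\text{ are }\asymp_P1.\tag{A.2}$$

By passing to subsequences, it suffices to consider fixed $k$ and $k\to\infty$.

*Fixed $k$.* At a point of variable $j$ we have $w=u_ie_j+W_i$, where $W_i=\Omega Z_i$. Under $Q_j$, the covariance of $W_i$ is $\Omega-e_je_j^T$, so $(W_{il})_{l\ne j}$ has a density. By Lemma 2, a tail point satisfies

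$$g_j=s_i+o_P(1),\qquad g_{jj}=1+o_P(1),\qquad g_{jl}=s_iW_{il}+o_P(1)\quad(l\ne j).\tag{A.3}$$

Its other entries, apart from $g_0$, are $o_P(1)$. At a middle point, all entries apart from $g_0$ are $o_P(1)$.

We claim that the $d-1$ limiting columns other than $g_0$ are almost surely linearly independent. Their minors are polynomials in the $W_{il}$, so it suffices to find one choice of these values that gives full rank.

We have $2r_1-2\ge\lfloor p/2\rfloor$. In part (i) this follows from $r_1>p$. In part (ii) it follows from $2pr_1=k\ge1+p(p+3)/2$. Arrange $1,\dots,p$ on a circle and orient each pair in the direction whose clockwise distance is shorter, breaking ties arbitrarily. Every out-degree is then at most $\lfloor p/2\rfloor$.

For each $j$, give one upper and one lower point the values $W_{il}=0$ for all $l\ne j$. These two rows determine the coefficients of $g_j$ and $g_{jj}$. For each edge $j\to l$, give a further tail point of variable $j$ the value $W_{il}=1$, with its other free coordinates zero. This row determines the coefficient of $g_{jl}$, and the claim follows.

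In part (i), a middle point supplies the limiting row $(1,0,\dots,0)$. The limiting matrix therefore has rank $d$ almost surely.

In part (ii), every point is a tail point, and

$$g_0(x_i)=u_i^2-b_n^2+Z_i^T\Omega Z_i=2E_i+Z_i^T\Omega Z_i+o_P(1).$$

Given $Z$, the limit of this column has a density on $\mathbb R^k$, while the other columns span a fixed subspace of dimension $d-1<k$. The rank is again $d$ almost surely. This argument uses only $r_2=0$ and $k\ge d$, so it also covers first-order IBOSS.

In both parts, $G$ converges in law to an almost surely positive definite matrix, which gives (A.2).

*Growing $k$.* Let $J_{j,s}$ index the $k$ largest values of $sz_{ij}$, and let $J_{j,0}$ index the $k$ values nearest to the $j$th midrange. Each group is contained in the corresponding set. These sets depend only on column $j$, so their residuals are i.i.d. $Q_j$ given that column. Moreover,

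$$k^{-1}\sum_{i\in J_{j,s}}(sz_{ij}/L-1)^8=o_P(1),\qquad\max_{i\in J_{j,0}}|z_{ij}|=o_P(1).\tag{A.4}$$

For the first statement, use $n/k=e^{L^2/2}$. With high probability, more than $k$ of the values $sz_{ij}$ exceed $(1-\epsilon)L$. The sum of $(z_{ij}/L)^8$ over those exceeding $(1+\epsilon)L$ has expectation $o(k)$. The second statement holds because the midrange is $o_P(1)$ on the $z$ scale and $k=o(n)$.

For $l\ne j$, we have $z_{il}=\rho_{jl}z_{ij}+Z_{il}$ on $J_{j,s}$. By (A.4), all but $o_P(k)$ of these points satisfy $|z_{il}|\le(1+|\rho_{jl}|)L/2$. Each has conditional probability at most $C\epsilon$ of satisfying $|z_{il}|\le\epsilon$. Hence $J_{j,s}$ shares only $o_P(k)$ points with the three sets of variable $l$. With high probability it shares none with the other sets of variable $j$.

Each tail group thus differs in $o_P(k)$ points from the $r_1$ most extreme points of its tail. The entries of $gg^T$ there are bounded by $C(1+|z_{ij}|/L+\|Z_i\|)^4$. By (A.4) and the Cauchy–Schwarz inequality, this difference changes $G$ by $o_P(1)$.

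On the middle groups, $k^{-1}\sum\|z_i\|^4=O_P(1)$, so only $g_0$ contributes in the limit. The law of large numbers now gives, for every $\theta$,

$$\theta^TG\theta\to(1-a^*)\theta_0^2+\frac{a^*}p\sum_j\Big\{(\theta_0+\theta_{jj})^2+\theta_j^2+\sum_{l,m\ne j}\Omega_{lm}\theta_{jl}\theta_{jm}\Big\}$$

in probability. This form is positive definite, which proves (A.2).

*Variances.* Let $c_\alpha$ list the coefficients of $x^\alpha$ in the elements of $g$. By (A.2),

$$V_\alpha=k^{-1}c_\alpha^TG^{-1}c_\alpha\asymp_P\|c_\alpha\|^2/k.$$

All entries of $c_\alpha$ other than that for $g_0$ are $O(1/L)$. The relevant ones are as follows.

- The coefficient of $x_j$ in $g_j$ is $\Omega_{jj}/(\sigma_jL)\neq0$.
- The coefficient of $x_jx_l$ in $g_{jl}$ is $(\Omega_{jj}\Omega_{ll}+\Omega_{jl}^2)/(\sigma_j\sigma_lL)\ne0$.
- For $l<m$, the coefficient of $x_j^2$ in $g_{lm}$ is $\Omega_{lj}\Omega_{mj}/(\sigma_j^2L)$. These all vanish exactly when $\Omega e_j$ is a multiple of $e_j$, that is, when $x_j$ is uncorrelated with the other covariates. The coefficients of $x_j^2$ in the $g_{ll}$ are $O(L^{-2})$, and that in $g_{jj}$ is $\Omega_{jj}^2/(\sigma_j^2L^2)$.

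Adding the entry for $g_0$ gives all the stated variances.

*Eigenvalues.* Let $G'$ be the matrix $G$ formed with $g_0=1$. Then $M=kBDG'DB^T$, where $B$ is fixed and invertible. The diagonal matrix $D$ has $p$ entries $L^2$, $p(p+1)/2$ entries $L$, and one entry $1$. In part (i), $G'=G$, and the Courant–Fischer theorem gives the result.

In part (ii), $G'=O_P(1)$, and $G'$ agrees with $G$ outside the row and column of $g_0$. The bound $DG'D\preceq O_P(1)D^2$ and Cauchy interlacing give the orders of the $d-1$ largest eigenvalues. Since $z^T\Omega z=w^TRw$ lies in the span of the $g_{jj}$ and $g_{jl}$, we have $\det G=b_n^4\det G'$. Thus $\det G'\asymp_PL^{-4}$, and the last eigenvalue has order $L^{-4}$. ∎

### Proof of Theorem 2

Identify the places in bin $(j,+)$ with the upper and middle points of variable $j$, and those in bin $(j,-)$ with its lower points. The model matrix $F$ has entries

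$$x_i^\alpha=e^{s_i\omega_{j\alpha}b_n}\xi_i^\alpha,\qquad\xi_i=\exp[\mu+\Phi\{(u_i-s_ib_n)v_j+Z_i\}],\qquad j=j(i).$$

Define $\tilde\xi$ in the same way, with $u_i$ replaced by $u_{\mathrm{top}(j)}-\gamma_j$ at the middle points. By Lemma 2, $\xi=O_P(1)$ and $\xi-\tilde\xi=O_P(e^{-cL})$.

The array $\tilde\xi$ is the value at $(E/L,Z)$ of a fixed analytic function $\tilde\xi(\eta,Z)$. As $(\eta,Z)$ ranges over all real values, this function ranges over all positive arrays that obey one set of constraints: at each middle point of variable $j$, the $j$th coordinate equals $t_j/2$, where $t_j$ is the $j$th coordinate at $\mathrm{top}(j)$.

*Part (i).* For a set $I$ of $|S|$ rows, the Leibniz expansion gives

$$\det F_{I,S}=e^{\Psi(S)b_n}\{P_I(\tilde\xi)+O_P(e^{-cL})\}.$$

Here $P_I$ is the signed sum of $\prod_{i\in I}\tilde\xi_i^{\pi(i)}$ over the bijections $\pi:I\to S$ that earn $\Psi(S)$. An empty sum is zero.

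Suppose that $P_I(\tilde\xi(\eta,Z))$ is not identically zero. Let $\nu_I$ be the lowest degree in its Taylor expansion in $\eta$ at zero, and let $H_I(\eta,Z)$ be the part of that degree. Then

$$L^{\nu_I}P_I(\tilde\xi)=H_I(E,Z)+O_P(1/L).$$

The zero set of a nonzero analytic function has measure zero. By Lemma 2, the right side therefore converges in law to an almost surely nonzero variable. The Cauchy–Binet formula $\det M_S=\sum_I(\det F_{I,S})^2$ and $b_n-L\to0$ now give (2.2), with $\nu(S)=\min_I\nu_I$, provided that some $P_I$ is not identically zero.

It remains to exclude complete cancellation. If $r_2=0$, there are no constraints, and different bijections give different monomials. Suppose then that $r_2\ge1$. Call $\mathrm{top}(j)$ and the middle points of variable $j$ *tied*, and all other points *free*. Bin $(j,+)$ has $r_1-1$ free points.

Take an optimal placement of $S$, and let $S_j$ be the content of bin $(j,+)$. We may assume that

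$$|S_j|\le2r_1-2\quad\text{for all }j.\tag{A.5}$$

For $p\ge3$, Lemma 1 gives $r_1\ge2r_2+2$, so the capacity enforces (A.5). For $p=2$ and $r_1\ge4$, it follows from $d=6$. The only remaining case is $(p,r_1,r_2)=(2,3,1)$. There a bin violating (A.5) holds five of the six monomials, so it holds $1$ or $x_l$ with $l\ne j$. Moving that monomial to bin $(l,+)$ loses nothing and restores (A.5).

Every $\alpha\in S_j$ other than $e_j$ belongs to at least one of the classes $\{\alpha_j=0\}$ and $\{|\alpha|=2\}$. One class therefore contains at least $\lfloor|S_j|/2\rfloor$ elements of $S_j$. By (A.5), this is at least $|S_j|-r_1+1$. Assign $\max(0,|S_j|-r_1+1)$ elements of that class to tied points of the bin, and the rest of $S_j$ to its free points. Fill the lower bins in any order. This defines a set $I$ and an optimal bijection $\pi$.

Suppose that a bijection $\pi':I\to S$ gives the same monomial in the unconstrained coordinates. Then $\pi'=\pi$ at free points. At tied points of variable $j$, the vectors $\pi'(i)$ and $\pi(i)$ agree outside coordinate $j$. Comparing the powers of $t_j$ gives

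$$\sum_i\{\pi'(i)_j-\pi(i)_j\}=0,$$

where the sum is over the tied points of variable $j$ in $I$. If the first class was used, every term is nonnegative. If the second was used, every term is nonpositive, because $|\pi'(i)|\le2$. Hence $\pi'=\pi$. The monomial of $\pi$ cannot cancel, so $P_I$ is not identically zero and (2.2) is proved.

The variance formula follows from $V_\alpha=\det M_{\mathcal A\setminus\{\alpha\}}/\det M$. The sum $\sum_{|S|=q}\det M_S$ is the $q$th elementary symmetric function of the eigenvalues. It lies between $\lambda_1\cdots\lambda_q$ and $\binom dq\lambda_1\cdots\lambda_q$, which gives the eigenvalue formula.

*Part (ii).* Rescaling the columns, we may take $\mu=0$. Divide column $\alpha$ of $F$ by $e^{\kappa_\alpha b_n}$. The resulting matrix converges in law. Its limiting $(i,\alpha)$ entry is $\tilde\xi_i(0,Z)^\alpha$ if $\alpha$ earns $\kappa_\alpha$ in the bin of $i$, and zero otherwise.

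The intercept survives in every bin, whereas $x_j$ and $x_j^2$ survive only in bin $(j,+)$. Coordinate $j(i)$ of $\tilde\xi_i(0,Z)$ equals $1$ at tail points and $1/2$ at middle points. The other coordinates have a joint density, and we treat them as variables.

Assign the $d$ monomials to distinct rows as follows, which the capacity assumption permits:

- $x_j$ to an upper point of variable $j$, and $x_j^2$ to a middle point of variable $j$;
- each interaction to a tail point of the bin given by the assumption;
- the intercept to an unused lower point.

In the corresponding $d\times d$ minor, extract the coefficient of the monomial in the variables that this assignment produces. By multilinearity, this coefficient is a determinant. In it, row $i$ keeps only the surviving columns whose exponents agree with its assigned exponent outside coordinate $j(i)$.

The interaction rows and the intercept row become unit vectors. The two rows for $x_j$ and $x_j^2$ become $(1,1,1)$ and $(1,\frac12,\frac14)$ on the columns $1,x_j,x_j^2$. The coefficient is therefore $\pm4^{-p}\ne0$.

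The limiting matrix thus has rank $d$ almost surely. All eigenvalues of the rescaled information matrix are $\asymp_P1$, and (ii) follows. ∎

### Proof of Theorem 3

*Normal covariates.* Put $\zeta_i=z_i/L$. Since $n=ke^{L^2/2}$, the normal density gives two facts.

(a) For each $\epsilon>0$, the sum of $1+\|\zeta_i\|^4$ over the points with $\zeta_i^T\Omega\zeta_i>1+\epsilon$ has expectation $o(k)$.

(b) A fixed open ball centred in $K$ has expected count at least $ke^{cL^2}$. With high probability it therefore contains more than $k$ points.

By (a), uniformly over subdata of size $k$,

$$k^{-1}\sum_{i\in\delta}f(\zeta_i)f(\zeta_i)^T\preceq O_P(1)I.\tag{A.6}$$

On $K$, the function $s\zeta_j$ is maximized only at $sv_j$. Also,

$$\zeta_j\zeta_l\le(\zeta_j+\zeta_l)^2/4\le(1+\rho_{jl})/2,$$

with equality throughout exactly at $\pm v_{jl}$, where $v_{jl}=(v_j+v_l)/\sqrt{2+2\rho_{jl}}$. Call $\{sv_j\}$, $\{\pm v_{jl}\}$, and $\{0\}$ the *targets* of the tail, product, and middle groups, respectively.

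Uniformly on bounded sets of $\zeta$, we have $x_jx_l/(\sigma_j\sigma_lL^2)=\zeta_j\zeta_l+o(1)$. Points near $v_{jl}$ have $z_j\ge cL$. They belong to $C_j$ with high probability, since the cutoffs defining $C_j$ are $O_P(1)$.

By (b), every point of a tail or product group therefore has a rescaled score of at least the maximum over $K$ minus $o_P(1)$. By (a) and compactness, all but $o_P(k)$ points of that group lie within any fixed $\epsilon$ of its target. The same holds for the middle groups, since $k^{-1}\sum_{i\in J_{j,0}}\|z_i\|^2=O_P(1)$. This bound follows as in the proof of Theorem 1, for fixed or growing $k$.

A quadratic polynomial that vanishes at $0$ and at all $\pm v_j$ has the form $\zeta^TA\zeta$, with $A$ symmetric and $v_j^TAv_j=0$. If it also vanishes at one of $\pm v_{jl}$ for each pair, then $v_j^TAv_l=0$ for all $j,l$, so $A=0$. By continuity, for small $\epsilon$, any choice of one point within $\epsilon$ of each group's target has $\sum f(\zeta)f(\zeta)^T\succeq cI$.

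With high probability, $\delta^*$ contains at least $c_0k/2$ disjoint choices of this kind. Hence

$$k^{-1}\sum_{i\in\delta^*}f(\zeta_i)f(\zeta_i)^T\succeq cI.$$

The Loewner order is preserved by a change of basis, so this bound and (A.6) prove (i). The vector of coefficients of $x^\alpha$ in $f(\zeta)$ has norm of exact order $L^{-|\alpha|}$, which proves (ii).

*Lognormal covariates.* For $\alpha\ne0$, equation (3.1) reads

$$\phi_\alpha=\exp\{\|\alpha\|_\Sigma(N_\alpha-L)\},\qquad N_\alpha=\alpha^T\Phi z/\|\alpha\|_\Sigma.$$

The variables $N_{e_j}$, $N_{e_j+e_l}$ ($j<l$), and $-z_j$ are standard normal, with pairwise correlations below one. By (A.1), there is $\epsilon>0$ such that, with high probability, no data point has two of them above $(1-\epsilon)L$. The $k$ largest values of each are $L+o_P(1)$. It follows that all $n$ vectors $\phi(x_i)$ lie uniformly within $o_P(1)$ of $\mathcal U$.

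The groups of Algorithm 2 have the following limits.

- The lower groups converge to the common endpoint $t=0$ of the arcs.
- Each upper group converges to $t=1$ on its parabola.
- Each middle group converges to $t=1/2$ on its parabola. Indeed, the rescaled midrange tends to $1/2$, and every fixed interval around $1/2$ contains more than $k$ points with high probability.
- Each product group converges to $t=1$ on its segment. The $k$ largest products have $\sigma_jz_j+\sigma_lz_l\to\infty$, so with high probability they lie in $C_j\cup C_l$.

These $1+2p+p(p-1)/2=d$ limit points form a basis of $\mathbb R^d$. Let $\ell(\phi)$ be the coordinate vector of $\phi$ in this basis. On a segment, $\|\ell\|^2=(1-t)^2+t^2\le1$. On a parabola, the nonzero coordinates are the Lagrange polynomials for the nodes $0,\frac12,1$. With $u=2t-1$, they give

$$\|\ell\|^2=1-\tfrac32u^2(1-u^2)\le1.$$

Let $\tilde M$ denote the information matrix in these coordinates. We have shown that

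$$\max_{|\delta|=k}\operatorname{tr}\tilde M(\delta)\le k+o_P(1),\qquad\tilde M(\delta^*)=\operatorname{diag}(k_1,\dots,k_d)+o_P(1),$$

where $k_q\ge1$ is the number of selected points converging to the $q$th limit point. This proves (i), and undoing the scaling (3.1) proves (ii).

For (iii), we use the trace bound familiar from the equivalence theorem of Kiefer and Wolfowitz (1960). The arithmetic–geometric mean inequality gives $\det\tilde M(\delta)\le(k/d)^d+o_P(1)$, uniformly in $\delta$. Balanced sizes have $k_q=k/d$ for all $q$, so they attain this bound in the limit. ∎

### Proof of Corollary 1

The proof of Theorem 3 gives

$$\max_{|\delta|=k}\det M(\delta)\asymp_P\begin{cases}k^dL^{2\sum_\alpha|\alpha|}=k^dL^{2p(p+2)}&\text{(normal)},\\ \exp\big(2L\sum_\alpha\|\alpha\|_\Sigma\big)&\text{(lognormal)}.\end{cases}$$

This also holds when $k\ge d$ is smaller than the number of groups in Algorithm 2. The upper bounds do not involve the groups. For the lower bounds, run Algorithm 2 with one point per group. By the Cauchy–Binet formula, some $d$ of these points have a determinant of the same order.

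The three formulas now follow from (2.1), the eigenvalues in Theorem 1(ii), and (2.2) with $S=\mathcal A$.

Finally, $\omega_{j\alpha}=\|\alpha\|_\Sigma\operatorname{corr}(N_\alpha,z_j)$ for $\alpha\ne0$. Hence $\kappa_\alpha\le\|\alpha\|_\Sigma$, with strict inequality for every interaction because $\Sigma$ is nonsingular. Since $\Psi(\mathcal A)\le\sum_\alpha\kappa_\alpha$, we obtain $\Delta>0$. ∎
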